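# The Price of Asynchrony in Federated Contextual Cascading Bandits with Non-Linear Models and Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated contextual cascading bandits in which $M$ agents serve $M$ users for $T$ rounds, contexts are arbitrary, and click probabilities come from a general function class. For linear models, synchronous, partially asynchronous and asynchronous communication all attain the centralized regret at a cost at most polylogarithmic in $T$. We show that for general classes, and already for sparse linear ones, the three paradigms are far apart.

Let $D$ be the log-size of one user's class, $H$ the log-size of the joint class of all users, and $I$ the number of items per round. Up to one logarithmic factor, the minimax regret of asynchronous agents with $C$ server contacts is
$$\min\{\sqrt{IMDT},\ \sqrt{IHT}+MDT/C\}.$$
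Thus asynchronous agents gain nothing from collaboration until communication grows like $\sqrt T$. In contrast, we give a partially asynchronous algorithm with regret $\tilde O(\sqrt{IHT})$ and $O(MH)$ contacts. For homogeneous users and two items, the centralized regret costs $\Theta(MH)$ contacts with partial asynchrony, $\tilde\Theta(M^2H)$ with synchrony, and $\tilde\Theta(M\sqrt{HT})$ with full asynchrony.

## 1 Introduction

In a cascading bandit, an agent shows a ranked list and the user clicks on the first item that attracts her (Kveton et al. 2015; Li et al. 2016). Yang et al. (2024) introduced a federated version, with one agent per user, unknown user clusters and a central server. Their agents are *asynchronous*: each decides alone when to contact the server, and no contact involves another agent. They obtain the regret of a synchronized system with polylogarithmic communication, and they ask for a generalization to non-linear models.

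Yang et al. classify earlier protocols as synchronous, partially asynchronous or asynchronous. In the linear theory the choice seems to matter little. A linear agent can tell from its own features when there is something new to learn, and this happens only $\tilde O(d)$ times in dimension $d$. The usual determinant test detects these moments.

In a general class, every new item may hide a surprise, even though only a few surprises can occur in total. A centralized learner copes by exploring each item a little. In a federation, the agent that finds a surprise must also get the news to the others. We determine what this costs in each paradigm.

| Communication | Linear models, representative bounds | General classes, this paper |
|---|---|---|
| Synchronous | $\tilde O(dM^{1.5})$ (Wang et al. 2020) | $\tilde\Theta(M^2H)$ |
| Partially asynchronous | $\tilde O(dM^2)$ (Li and Wang 2022) | $\Theta(MH)$ |
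| Asynchronous | $\tilde O(dM^2)$ (He et al. 2022; Yang et al. 2024) | $\tilde\Theta(M\sqrt{HT})$ |

*Table 1: Contacts used to attain the centralized regret up to logarithms. The last column is for two items per round and the worst class of log-size $H$. Section 5 gives the parameter ranges.*

### 1.1 Our Contributions

**Algorithmic Framework.** We give two algorithms. In the asynchronous algorithm FedReconcile, the server keeps a joint posterior and one slowly changing distribution per user, and reconciles them when they disagree. In the partially asynchronous algorithm FedScout, a few randomly chosen agents explore more and report more often than the rest.

**Theoretical Analysis.** FedReconcile has regret $O(\sqrt{IHT}+MDT/C)$. Its communication term depends on the complexity $D$ of one user, however heterogeneous the population is. FedScout has regret $\tilde O(\sqrt{IHT})$ with $O(MH)$ contacts. Neither bound involves an eluder dimension, the list length, a cluster gap or a diversity condition.

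**Lower Bounds.** We match the asynchronous bound at every budget and prove the three lower bounds in Table 1. In particular, polylogarithmic asynchronous communication cannot be extended to general classes with arbitrary contexts.

## 2 Related Work

**Cascading and Clustered Bandits.** Gentile et al. (2014) introduced online clustering of bandits, and Li and Zhang (2018) added cascade feedback. Vial et al. (2022) and Liu et al. (2023) sharpened the dependence on list length for tabular and linear models. For a general class, the centralized rate with single items is $\tilde\Theta(\sqrt{IHT})$ (Agarwal et al. 2012; Foster and Rakhlin 2020).

**Federated Contextual Bandits.** Besides the works in Table 1, Liu et al. (2022) treat clustered users, Fan et al. (2023) treat finite adversarial action sets, and Yang et al. (2026) use sketching to reduce costs. All use linear models. The lower bounds of He et al. (2022), Amani et al. (2023) and Min et al. (2023) are at most of order $dM$. Our $\Omega(MH)$ bound follows their argument. We know of no earlier lower bound for federated contextual bandits that separates the paradigms.

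For non-linear models, Dai et al. (2023) work through a kernel approximation. The closest work is FedIGW (Shi et al. 2024), which handles general classes with $O(\log T)$ calls to a federated regression routine. It requires stochastic contexts. The rare-switching guarantees of Xiong et al. (2023) require an eluder-type condition.

**Techniques.** Our action rule adapts log-barrier exploration (Foster et al. 2020; Levy et al. 2023). We also use halving (Littlestone 1988), mixture likelihood tests (Robbins 1970) and tempered posteriors (Zhang 2006). Turning disagreement between predictors into progress appears in Roth et al. (2023). Random exploration at many scales appears in non-stationary bandits (Chen et al. 2019), and randomized reporting appears in distributed tracking (Huang et al. 2012).

## 3 Problem Setup

**Notations.** Logarithms are natural, and a tilde hides powers of $\log(IMT)$. The squared Hellinger distance between two Bernoulli laws is
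$$h(v,w)=1-\sqrt{vw}-\sqrt{(1-v)(1-w)}.$$
Functions of lists extend to distributions over lists by taking expectations.

**Federated Contextual Cascading Bandits.** There are $M\ge2$ users, each with her own agent. In round $t\le T$, user $u_t$ arrives. Her agent sees $t$, at most $I$ items with features $x_{t,i}$, and a nonempty set $\mathcal A_t$ of lists of distinct items. We assume $I\ge2$.

The agent shows a list $\boldsymbol a_t\in\mathcal A_t$. The user examines it in order and stops at the first click. An examined item $i$ is clicked independently with probability $w_t(i)$. The agent observes the outcomes of the examined items.

**Assumption 1 (Realizability).** There are known finite classes $\mathcal F$ of $[0,1]$-valued functions and $\mathcal G\subseteq\mathcal F^M$, and an unknown $g^*\in\mathcal G$, such that $w_t(i)=g^*_{u_t}(x_{t,i})$. Moreover, $\log|\mathcal F|\le D$ and $\log|\mathcal G|\le H$, where $1\le D\le H\le MD$.

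**Assumption 2 (Oblivious arrivals and contexts).** The users, features and feasible sets form an arbitrary sequence that is fixed in advance.

**Remark.** For homogeneous users, $H=D$. For $J$ unknown clusters with no separation, one can take $H=\min\{MD,\,JD+M\log J\}$. By conditioning, Assumption 2 covers the uniform arrivals and i.i.d. features of Yang et al. (2024).

**Learning Objective.** A list has expected reward $r(\boldsymbol a,w)=1-\prod_k(1-w(a_k))$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{\boldsymbol a\in\mathcal A_t}r(\boldsymbol a,w_t)-r(\boldsymbol a_t,w_t)\Big).$$

**Communication model.** A *contact* is an exchange of messages, of any size, between one agent and the server at the end of a round. We write $\mathrm{Com}(T)$ for the expected number of contacts.

- **Asy:** only the active agent may open a contact. This is the model of He et al. (2022) and Yang et al. (2024).
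- **Syn:** the active agent may only call a synchronization of all agents, which costs $M$ contacts.
- **Par:** the active agent may open a contact, and the server may contact any agents. Server contacts may collect data as well as deliver it.

For each paradigm P, let $R_{\rm P}(C)$ be the best worst-case regret among algorithms with $\mathrm{Com}(T)\le C$ on every instance, maximized over the classes allowed by Assumption 1.

## 4 The Proposed Algorithms

A *data set* $B$ contains a triple $(u,x,y)$ for each examined item in some set of rounds, where $y$ indicates a click. Its likelihood is
$$P_B(g)=\prod_{(u,x,y)\in B}g_u(x)^y(1-g_u(x))^{1-y}.$$
For a distribution $\pi$ on $\mathcal G$, put $P_B(\pi)=\sum_g\pi(g)P_B(g)$.

**Agent-side action selection.** Agent $u$ holds a forecast $\hat g_u$ and sets $\hat w(i)=\hat g_u(x_{t,i})$. Let $\hat{\boldsymbol a}$ maximize $r(\cdot,\hat w)$, and put $\mathrm{gap}(\boldsymbol a)=r(\hat{\boldsymbol a},\hat w)-r(\boldsymbol a,\hat w)$. Let $\hat o_i(\boldsymbol a)$ be the probability under $\hat w$ that item $i$ is examined when $\boldsymbol a$ is shown. For $\gamma>0$, choose a distribution on $\mathcal A_t$ by
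$$\mu_\gamma\in\arg\max_\mu\ \sum_i\log\hat o_i(\mu)-\gamma\,\mathrm{gap}(\mu).\tag{1}$$
The sum omits items whose $\hat o_i$ vanishes on all feasible lists.

**Server-side reconciliation.** The server keeps a distribution $\pi$ on $\mathcal G$, with marginals $\pi_u$. These can move often because of other users' data. Agent $u$ therefore works from a separate distribution $q_u$ on $\mathcal F$.

Put $\lambda=H/(MD)$. The procedure Reconcile repeats the following *trade* while some user $u$ and set $F\subseteq\mathcal F$ satisfy $\pi_u(F)-q_u(F)>1/6$:
$$\pi(g)\propto\pi(g)e^{-\lambda\mathbb I\{g_u\in F\}/3},\qquad q_u(f)\propto q_u(f)e^{\mathbb I\{f\in F\}/3}.$$

**Algorithm 1: FedReconcile** (asynchronous, budget $C$)

1. Set $m=\lceil T/C\rceil$ and $\gamma=\sqrt{IT/H}$. Start $\pi$ and all $q_u$ uniform, and run Reconcile. This uses no data, so every agent can do it locally.
2. Agent $u$ takes $\hat g_u$ to be the pointwise median of its last copy of $q_u$, and plays $\mu_\gamma$.
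3. After each block of $m$ of its own rounds, agent $u$ uploads the block's data $B$.
4. The server sets $\pi(g)\propto\pi(g)P_B(g)^{1/4}$, runs Reconcile, and returns $q_u$.

**Partially asynchronous protocol.** If all agents explore at the centralized rate, the evidence for a surprise can be too thin at each agent to be noticed. We therefore concentrate exploration on a few agents.

Let $L=1+\lceil\log_2M\rceil$, and call $1,2,4,\dots,2^{L-1}$ the *levels*. An agent draws level $l\ge2$ with probability $1/(lL)$, and level $1$ otherwise. Every level $l$ then has probability at least $1/(lL)$, and the mean level is at most $2$. At level $l$ the agent plays
$$\nu_l=\sum_{\text{levels }l'}\frac{\min\{1,l/l'\}}{2L}\,\mu_{\gamma/l'}+(\text{remaining mass on }\hat{\boldsymbol a}).\tag{2}$$

All parties share a set $V\subseteq\mathcal G$ and a distribution $\pi$ on $\mathcal G$. Put $\theta=\log(13MT^4)$. A data set $B$ *refutes* $g$ if $P_B(g)<e^{-\theta}P_B(\pi)$. It is *decisive* if it refutes at least a sixth of $V$.

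**Algorithm 2: FedScout** (partially asynchronous)

Set $n=\lceil T/H\rceil$ and $\gamma=\sqrt{IT/(HL\theta^2)}$. Start with $V=\mathcal G$ and $\pi$ uniform. Repeat the following epoch.

1. Let $\hat g$ be the pointwise median of $V$. Each agent $u$ independently draws a level $l_u$ and plays $\nu_{l_u}$.
2. The data of agent $u$ in this epoch form its *local set*. It reports them after every $\lceil n/(Ml_u)\rceil$ of its own rounds. All data reported in this epoch form the *pooled set*.
3. The epoch ends as soon as one of these $M+1$ sets is decisive, or after $n$ rounds. All agents then synchronize.
4. If a set is decisive, delete from $V$ the models it refutes. If $V$ becomes empty, stop communicating and play arbitrarily.
5. Replace $\pi$ by the average of the posteriors $\pi(g)P_B(g)/P_B(\pi)$. Here $B$ ranges over the $M+1$ sets as they stood *before the last round* of the epoch.

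## 5 Theoretical Analysis

The lower bounds assume, for a large universal constant $c_0$, that
$$D\ge\log(IT)\quad\text{and}\quad T\ge c_0IM^2D.\tag{3}$$

**Theorem 1 (Asynchronous communication).** For $1\le C\le T$, put
$$\Psi(C)=\min\{\sqrt{IMDT},\ \sqrt{IHT}+MDT/C\}.$$
Then $R_{\rm Asy}(C)=O(\Psi(C))$. Under (3), $R_{\rm Asy}(C)=\Omega(\Psi(C)/\log(IT))$.

**Theorem 2 (Partially asynchronous and synchronous communication).**

(a) FedScout has $\mathrm{Reg}(T)=O(\sqrt{IHT}\log^{5/2}(MT))$ and $\mathrm{Com}(T)=O(MH)$. A synchronous algorithm attains the same regret with $\mathrm{Com}(T)=O(M^2H)$.

Now let $I=2$ and $D=H$, and assume (3).

(b) If $C\le MH/16$, then $R_{\rm Par}(C)=\Omega(\sqrt{MHT})$.

(c) If $1\le C\le M^2H$, then $R_{\rm Syn}(C)=\tilde\Omega\big(\min\{\sqrt{MHT},\,MH\sqrt{T/C}\}\big)$.

**Discussion and Comparison.** Agents that never communicate have regret of order $\sqrt{IMDT}$. By Theorem 1, asynchronous agents need about $\sqrt{MDT/I}$ contacts to improve on this. They need about $MD\sqrt{T/(IH)}$ contacts to reach the centralized rate. The hard instance for the term $MDT/C$ is a sparse linear model with identical users arriving in round-robin order.

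To obtain Table 1, take $I=2$ and $D=H$, and ask for regret $\kappa\sqrt{HT}$ with $\kappa\le\sqrt M/\mathrm{polylog}(MT)$. Then Par needs $\Omega(MH)$ contacts, Syn needs $\tilde\Omega(M^2H/\kappa^2)$, and Asy needs $\tilde\Omega(M\sqrt{HT}/\kappa)$. Our algorithms match all three with polylogarithmic $\kappa$.

FedScout synchronizes only $O(H)$ times. So individual contacts and synchronizations together are much more efficient than either alone. Our regret bounds grow with $\sqrt I$, as they must for general classes, so they do not replace the linear bounds when $I$ is large.

**Proof outline.** In FedReconcile, every trade lowers a potential by a fixed amount, whatever the true model is. Hence only $O(MD)$ blocks use an outdated forecast, in expectation.

In FedScout, large regret within an epoch puts large forecast error into some local set or into the pooled set. That set either is decisive or raises the posterior weight of $g^*$. Each kind of progress has a total budget of $\tilde O(H)$.

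For the asynchronous lower bound, we hide one good item in one of many time windows. In every window, each agent must contact the server, explore alone, or risk missing the item. The appendices give complete proofs.

## 6 Future Directions

Our algorithms enumerate the model class, and oracle-efficient versions would be valuable. The upper bounds do not cover contexts that adapt to past clicks. Finally, when $D\ll H$, our bounds leave the partially asynchronous cost between $MD$ and $MH$.

## Appendix A: Analysis of the Regret and Communication Cost

### A.1 Regret Analysis

Fix a round with true click probabilities $w$ and forecast $\hat w$. Let $\mathrm{reg}(\boldsymbol a)$ be the regret of list $\boldsymbol a$, and define
$$\mathrm{err}(\boldsymbol a)=\mathbb E_w\min\Big\{1,\sum_{i\text{ examined}}h(\hat w(i),w(i))\Big\}.$$
For a data set $B$, define
$$\Lambda_B(g)=\frac{P_B(g)}{P_B(g^*)},\qquad S_B(g)=\sum_{(u,x,y)\in B}h(g_u(x),g^*_u(x)).$$
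Let $\mathrm{err}_B$ be the sum, over the rounds of $B$, of $\mathrm{err}$ at the distribution played. All lemmas are proved in Section A.2.

**Lemma 1 (Cascade exploration).** We have $\mathrm{gap}(\mu_\gamma)\le I/\gamma$. For every $w$ and every distribution $\nu$ on lists,
$$\mathrm{reg}(\nu)\le\mathrm{gap}(\nu)+2I/\gamma+13\gamma\,\mathrm{err}(\mu_\gamma)+6\gamma\,\mathrm{err}(\nu).$$

**Lemma 2 (Median).** If $\hat g$ is a pointwise median of a distribution $q$, then every $B$ satisfies $q\{g:S_B(g)\ge S_B(\hat g)/4\}\ge1/3$.

**Lemma 3 (Moments).** Suppose $B$ records a fixed set of rounds, with a fixed forecast and with lists drawn independently from fixed distributions. Then for every $g$,
$$\mathbb E\Lambda_B(g)\le1,\qquad\mathbb E\big[\Lambda_B(g)^{1/2}e^{S_B(g)}\big]\le1,\qquad\mathbb Ee^{-S_B(\hat g)/4}\le e^{-\mathrm{err}_B/5}.$$

**Proof of the upper bound in Theorem 1.** Consider the potential
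$$\Phi=\log\frac1{\pi(g^*)}+\lambda\sum_u\log\frac1{q_u(g_u^*)}\ge0.$$
Initially $\Phi\le H+\lambda MD=2H$.

*Trades.* In a trade, the two terms containing $\mathbb I\{g_u^*\in F\}$ cancel, so only the normalizing constants change $\Phi$. By Hoeffding's lemma and $\lambda\le1$, the change is
$$\log\mathbb E_{\pi_u}e^{-\lambda\mathbb I_F/3}+\lambda\log\mathbb E_{q_u}e^{\mathbb I_F/3}\le-\frac\lambda3\big(\pi_u(F)-q_u(F)\big)+\frac\lambda{36}\le-\frac\lambda{36}.$$
Hence Reconcile terminates. Afterwards, each $\pi_u$ is within total variation distance $1/6$ of $q_u$.

*Uploads.* By Assumption 2, the blocks and their upload order are deterministic. Give each round an independent random seed. By induction, the first $j$ uploaded blocks depend only on the seeds of their rounds.

Condition on all blocks uploaded before a block $B$ of agent $u$. This fixes the server's state and the forecast used in $B$. The seeds of $B$ remain independent, so Lemma 3 applies. By Jensen's inequality and Cauchy–Schwarz, the expected change in $\Phi$ from the likelihood update is
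$$\mathbb E\log\mathbb E_{g\sim\pi}\Lambda_B(g)^{1/4}\le\tfrac12\log\mathbb E\,\mathbb E_{g\sim\pi}e^{-S_B(g)}\le0.\tag{4}$$

Call $B$ *fresh* if the server's $q_u$ has not changed since the agent obtained its copy. In that case Lemma 2 and the total variation bound give $\pi\{g:S_B(g)\ge S_B(\hat g)/4\}\ge1/6$. So (4) is at most
$$-\tfrac1{12}\mathbb E\big[1-e^{-S_B(\hat g)/4}\big]\le-\tfrac1{12}\big(1-e^{-\mathrm{err}_B/5}\big)\le-\tfrac1{72}\min\{1,\mathrm{err}_B\}.$$
Summing all changes in $\Phi$ gives
$$\mathbb E\sum_{B\text{ fresh}}\min\{1,\mathrm{err}_B\}\le144H,\qquad\mathbb E[\text{number of trades}]\le72MD.$$

*Regret.* By Lemma 1, the regret of a block is at most
$$\min\{m,\ 3mI/\gamma+19\gamma\,\mathrm{err}_B\}\le3mI/\gamma+(19\gamma+m)\min\{1,\mathrm{err}_B\}.$$
We use this bound for fresh blocks and the bound $m$ for the others. Each trade spoils the freshness of at most one block, and at most $Mm$ rounds are never uploaded. Therefore
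$$\mathrm{Reg}(T)\le3IT/\gamma+144H(19\gamma+m)+73MDm.\tag{5}$$
This is $O(\sqrt{IHT}+MDT/C)$.

For the other term of $\Psi$, let each agent simulate the algorithm alone, with class $\mathcal F$, $m=1$ and $\gamma=\sqrt{IT/(MD)}$. Summing (5) over the agents gives $O(\sqrt{IMDT}+MD)$. The regret is also at most $T$, so it is $O(\sqrt{IMDT})$. ∎

**Proof of the regret bound in Theorem 2(a).** Assume $T\ge H$, since otherwise the bound is trivial. Condition on the history before an epoch. We analyze a virtual epoch that ignores decisive sets and runs for $n$ rounds, or until time $T$. The real epoch is a prefix of it.

For round $t$ of the virtual epoch, write $\rho_{t,l}=\mathrm{reg}(\nu_l)$ and $\epsilon_{t,l}=\mathrm{err}(\nu_l)$. These numbers are deterministic. By (2),
$$\mathrm{gap}(\nu_l)\le Il/\gamma,\qquad\nu_l\ge\mu_{\gamma/l}/(2L),\qquad\nu_1/2\le\nu_l\le l\nu_1.$$
Put $\alpha=3I/\gamma$ and $\beta=32L\gamma$. These facts and Lemma 1, applied with parameter $\gamma/l$, give
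$$\rho_{t,l}\le\alpha l+\frac\beta l\epsilon_{t,l},\qquad\frac{\rho_{t,1}}2\le\rho_{t,l}\le l\rho_{t,1},\qquad\epsilon_{t,l}\ge\frac{\epsilon_{t,1}}2.\tag{6}$$
Define the *gain* of a data set by $G(B)=\log\big(P_B(g^*)/P_B(\pi)\big)$.

**Lemma 4 (Refutation).** Let $B$ be a given local set, or the pooled set, at a given time. With probability at least $1-8e^{-\theta}$, $B$ does not refute $g^*$, and either $B$ is decisive or $\mathrm{err}_B\le\frac52(G(B)+5\theta)$.

**Lemma 5 (Scouting).** Fix $\tau\le n$ and $z>0$. Let $Q$ be the event that all $M+1$ sets have $\mathrm{err}_B<z$ after $\tau$ rounds. Outside an event of probability at most $e^{-\theta}$, $Q$ implies
$$\sum_{t\le\tau}\rho_{t,l_{u_t}}\le\alpha\sum_{t\le\tau}l_{u_t}+48L\alpha n+209L\theta\beta z.$$

Apply both lemmas to all epochs, all sets, all $0\le\tau<T$ and all integers $1\le z\le T$. The total failure probability is at most
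$$T\big(8(M+1)T+T^2\big)e^{-\theta}\le1/T.$$
Failure thus contributes at most $1$ to the regret. Without failure, $g^*$ stays in $V$.

Each decisive ending multiplies $|V|$ by at most $5/6$, and at most $H$ epochs last $n$ rounds. So there are always at most $9H$ epochs.

Let $G_j$ be the largest gain among the sets used in step 5 of epoch $j$. For the analysis, perform that step at time $T$ as well. The step multiplies $\pi(g^*)$ by at least $e^{G_j}/(M+1)$. Since $\pi(g^*)$ starts at $e^{-H}$ or more and never exceeds $1$,
$$\sum_jG_j\le H+9H\log(M+1).$$

None of the sets used in step 5 is decisive. Let $z_j$ be the least integer exceeding all their values $\mathrm{err}_B$. Lemma 4 gives $z_j\le1+\frac52(G_j+5\theta)$, and hence $\sum_jz_j=O(H\theta)$.

Apply Lemma 5 with $z_j$ to all but the last round of epoch $j$. The last round costs at most $1$. Over a whole virtual epoch, $\sum_tl_{u_t}$ has conditional mean at most $2n$. Since $n\le2T/H$,
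$$\mathrm{Reg}(T)=O\big(H+LIT/\gamma+L^2\theta^2\gamma H\big)=O\big(L^{3/2}\theta\sqrt{IHT}\big).\qquad∎$$

### A.2 Proof for the Technical Lemmas

**Proof of Lemma 1.** First fix a list $\boldsymbol a$ and write $\epsilon=\mathrm{err}(\boldsymbol a)$. Let $o_k$ and $\hat o_k$ be the probabilities of no click before position $k$ under $w$ and $\hat w$. Put $s_k=\sqrt{o_k\hat o_k}$ and $h_k=h(\hat w(a_k),w(a_k))$.

Let $\eta=1-\sum_y\sqrt{p(y)\hat p(y)}$ be the squared Hellinger distance between the two laws $p,\hat p$ of the feedback. We have
$$s_kh_k=s_k-s_{k+1}-s_k\sqrt{w(a_k)\hat w(a_k)}.$$
Hence $\eta=\sum_ks_kh_k$ and $s_kh_k\le s_k-s_{k+1}$.

Let $c_k$ be the increments of $\min\{1,h_1+\dots+h_k\}$. Then $\epsilon=\sum_ko_kc_k$ and $\sum_kc_k\le1$. We claim that $\eta\le2\sum_ks_kc_k$. This is immediate if $\sum_kh_k\le1$. Otherwise, let $k_0$ be the first position at which the partial sum exceeds $1$. The earlier terms of $\eta$ equal $s_kc_k$. The remaining terms sum to at most $s_{k_0}\le\sum_{k\le k_0}s_kc_k$, which proves the claim.

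The reverse triangle inequality gives $|\sqrt{o_k}-\sqrt{\hat o_k}|\le\sqrt{2\eta}$. Thus $s_k\le o_k+\sqrt{2\eta o_k}$, and Cauchy–Schwarz yields
$$\eta\le2\epsilon+2\sqrt{2\eta\epsilon}\le6\epsilon+\eta/2.$$
So $\eta\le12\epsilon$. The total variation distance is at most $\sqrt{2\eta}$, and we obtain
$$\hat o_k\le2o_k+48\epsilon,\qquad|r(\boldsymbol a,w)-r(\boldsymbol a,\hat w)|\le\sqrt{24\epsilon}\le1/\gamma+6\gamma\epsilon.\tag{7}$$

Next, first-order optimality in (1) says that every list satisfies
$$\sum_i\frac{\hat o_i(\boldsymbol a)}{\hat o_i(\mu_\gamma)}\le I+\gamma\,\mathrm{gap}(\boldsymbol a)-\gamma\,\mathrm{gap}(\mu_\gamma).\tag{8}$$
Taking $\boldsymbol a=\hat{\boldsymbol a}$ gives $\mathrm{gap}(\mu_\gamma)\le I/\gamma$.

Let $\boldsymbol a^*$ be optimal for $w$. For $i=a_k^*$, define
$$\delta_i=(w(i)-\hat w(i))_+\prod_{j>k}(1-w(a_j^*)),$$
and set $\delta_i=0$ for all other items. Then $\sum_i\delta_i\le r(\boldsymbol a^*,w)\le1$ and $\delta_i^2\le2h(\hat w(i),w(i))$. So, for any list $\boldsymbol a$, the expected sum of $\delta_i^2$ over the examined items is at most $2\,\mathrm{err}(\boldsymbol a)$ under $w$. By (7),
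$$\sum_i\hat o_i(\boldsymbol a)\delta_i^2\le52\,\mathrm{err}(\boldsymbol a).$$

Telescoping the products, and then using AM–GM and (8), gives
$$\begin{aligned}r(\boldsymbol a^*,w)-r(\boldsymbol a^*,\hat w)&\le\sum_i\hat o_i(\boldsymbol a^*)\delta_i\le\sum_i\frac{\hat o_i(\boldsymbol a^*)^2}{\gamma\hat o_i(\mu_\gamma)}+\frac\gamma4\sum_i\hat o_i(\mu_\gamma)\delta_i^2\\&\le I/\gamma+\mathrm{gap}(\boldsymbol a^*)+13\gamma\,\mathrm{err}(\mu_\gamma).\end{aligned}$$
The lemma follows by inserting this bound and (7) into the identity
$$\mathrm{reg}(\nu)=r(\boldsymbol a^*,w)-r(\boldsymbol a^*,\hat w)-\mathrm{gap}(\boldsymbol a^*)+\mathrm{gap}(\nu)+r(\nu,\hat w)-r(\nu,w).\qquad∎$$

**Proof of Lemma 2.** The function $h(v,w)$ increases as $v$ moves away from $w$ on either side. So at each point of $B$, the error of $g\sim q$ is at least that of $\hat g$ with probability at least $1/2$.

Let $Z$ be the total error of $\hat g$ over the points where this happens. Then $Z\le\min\{S_B(g),S_B(\hat g)\}$ and $\mathbb EZ\ge S_B(\hat g)/2$. It follows that $\Pr(Z\ge S_B(\hat g)/4)\ge1/3$. ∎

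**Proof of Lemma 3.** Reveal the examined items one at a time. Each multiplies $\Lambda_B(g)$ by a factor with conditional mean at most $1$. It multiplies $\Lambda_B(g)^{1/2}e^{S_B(g)}$ by a factor with conditional mean $(1-h)e^h\le1$, where $h$ is that item's error.

For the last bound, apply $e^{-y/4}\le1-\min\{1,y\}/5$ to each round and use independence. ∎

**Proof of Lemma 4.** Condition on the levels, which fixes the rounds of $B$. By Lemma 3 and Markov's inequality, the following statements fail with probabilities at most $e^{-\theta}$, $e^{-\theta}$ and $6e^{-\theta}$, respectively.

1. $G(B)\ge-\theta$, so $g^*$ is not refuted.
2. $S_B(\hat g)/4\ge\mathrm{err}_B/5-\theta$.
3. Less than a sixth of $V$ has $\Lambda_B(g)^{1/2}e^{S_B(g)}>e^\theta$.

Suppose all three hold and $B$ is not decisive. By Lemma 2, some $g\in V$ has $S_B(g)\ge S_B(\hat g)/4$ and is neither refuted nor exceptional in statement 3. Being unrefuted means that $\Lambda_B(g)\ge e^{-\theta-G(B)}$. Therefore
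$$\mathrm{err}_B/5-\theta\le S_B(g)\le\theta+(\theta+G(B))/2.\qquad∎$$

**Proof of Lemma 5.** Let $n_u$ be the number of rounds of agent $u$ up to $\tau$. Summing over these rounds, define
$$R_u=\sum_t\rho_{t,1},\qquad E_{u,l}=\sum_t\epsilon_{t,l}.$$
Let $E'_{u,l}$ be the part of $E_{u,l}$ that the agent would have reported by time $\tau$ at level $l$. All these quantities are deterministic. We may assume that $E_{u,1}<2z$ for every $u$, since otherwise (6) makes $Q$ impossible.

Call level $l$ *heavy* for $u$ if $E_{u,l}\ge z$. Set $W_u=z$ if $l_u$ is heavy, and $W_u=E'_{u,l_u}$ otherwise. The $W_u$ are independent and lie in $[0,z]$. Moreover, $Q$ implies $\sum_uW_u<z$.

*Step 1.* We show that
$$R_u\le4\alpha n_u+\frac{8L\alpha n}M+\frac{4\beta z}M+12\beta L\,\mathbb EW_u.\tag{9}$$
If level $1$ is heavy, then $\mathbb EW_u\ge z/L$ and $R_u\le\alpha n_u+2\beta z$, so (9) holds.

Otherwise, let $k$ be the largest level such that no level up to $k$ is heavy. By (6), for every level $l$,
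$$\rho_{t,1}>4\alpha l\quad\Longrightarrow\quad\rho_{t,1}\le(4\beta/l)\,\epsilon_{t,l}.\tag{10}$$
Split the rounds of $u$ according to the size of $\rho_{t,1}$.

- Rounds with $\rho_{t,1}\le4\alpha$ contribute at most $4\alpha n_u$.
- For each level $l<k$, consider the rounds with $4\alpha l<\rho_{t,1}\le8\alpha l$. At most $n/(Ml)$ of them would be unreported at level $l$, and these contribute at most $8\alpha n/M$. By (10), the reported ones contribute at most $4\beta E'_{u,l}/l$. Summed over $l<k$, the reported contributions are at most $4\beta L\,\mathbb EW_u$.
- By (10), rounds with $\rho_{t,1}>4\alpha k$ contribute at most $4\beta z/k$. If $k$ is the top level, this is at most $4\beta z/M$. Otherwise level $2k$ is heavy, so $\mathbb EW_u\ge z/(2kL)$ and the contribution is at most $8\beta L\,\mathbb EW_u$.

Adding these contributions proves (9).

*Step 2.* Suppose $\sum_u\mathbb EW_u\ge4\theta z$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
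$$\Pr(Q)\le e\cdot\mathbb Ee^{-\sum_uW_u/z}\le e^{1-2\theta}\le e^{-\theta},$$
and the lemma holds. Otherwise, (9) gives
$$R:=\sum_uR_u\le12L\alpha n+52L\theta\beta z.$$

*Step 3.* Put $Z_u=\min\{l_uR_u,\beta z\}$. On $Q$, (6) shows that the regret of agent $u$ is at most $\alpha l_un_u+Z_u$. The $Z_u$ are independent, lie in $[0,\beta z]$, and have total mean at most $2R$. Since $e^y\le1+2y$ on $[0,1]$, Markov's inequality gives $\sum_uZ_u\le4R+\theta\beta z$ with probability at least $1-e^{-\theta}$. Substituting the bound on $R$ completes the proof. ∎

### A.3 Communication Cost Analysis

FedReconcile makes at most $T/m\le C$ contacts.

In a virtual epoch of FedScout, the number of reports is at most $(M/n)\sum_tl_{u_t}$, whose conditional mean is at most $2M$. Each epoch ends with one synchronization, and there are at most $9H$ epochs. Hence $\mathrm{Com}(T)=O(MH)$.

Replacing every report by a synchronization gives a synchronous algorithm that plays identically and uses $O(M^2H)$ contacts. This completes the proof of Theorem 2(a). ∎

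## Appendix B: Details for the Lower Bounds

All feasible lists in this appendix have length one. We use the standard argument of Auer et al. (2002) in the following form.

**Lemma 6.** Let $n\ge I$ and $0<\Delta\le\frac18\sqrt{I/n}$. Suppose one uniformly random item has click probability $\frac12+\Delta$ and the other $I-1$ have $\frac12$. With probability at least $1/4$, any learner plays the best item at most $n/2$ times in $n$ rounds.

*Proof.* Compare with the instance in which all probabilities are $\frac12$. At most one item is played more than $n/2$ times, so there the event has average probability at least $1/2$. Each play of the modified item contributes at most $4\Delta^2$ to the KL divergence. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\Delta\sqrt{2n/I}<1/4$. ∎

**The window construction.** Users are identical and arrive in round-robin order. Time is divided into $s$ stages, each with $N$ windows. A window has its own $I$ items and contains $n=\lfloor T/(sNM)\rfloor$ rounds of each user. Any leftover rounds offer a single list.

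In each stage, one window contains a *special* item. The window and the item are chosen uniformly, independently across stages. All other items have known default probabilities. Thus $\log|\mathcal F|\le s\log(NI)$. With one-hot features, this is an $s$-sparse linear model plus a known offset. It suffices to bound regret and communication on average over this prior.

Draw all clicks and all algorithmic randomness in advance. The *silent run* of an agent in a window starts from its actual state and receives nothing from the server. If it would open a contact, we say that it *calls*, and let it play item $1$ for the rest of the window. The actual run agrees with the silent run until the agent's first contact in that window.

For a given window, let $\mathbb P_1$ condition on its being special. Let $\mathbb P_0$ condition on the special window of its stage coming later. The history before the window has the same law under both. For a window in the first half of its stage, these conditions have probability $1/N$ and at least $1/2$, respectively.

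**Proof of the lower bound in Theorem 1.**

*Statistical term.* Let $\lfloor H/D\rfloor$ users have independent functions, and let the remaining users copy the first. Each function encodes $\lfloor D/\log I\rfloor$ independent instances of Lemma 6 on disjoint items. Present all these instances in turn, for equally many rounds each. Condition (3) gives each at least $I$ rounds. Lemma 6, with the largest allowed $\Delta$, yields regret $\Omega(\sqrt{IHT/\log I})$ under any communication.

If $C>T/24$, then (3) gives $MDT/C=O(\sqrt{IHT})$, and we are done. So assume $C\le T/24$.

*Communication term.* Use the window construction with $s=\lfloor D/\log(IT)\rfloor$. Let $N$ be the least even integer with
$$N\ge\max\Big\{\frac{8C}{sM},\ \sqrt{\frac T{sMI}}\Big\}.$$
By (3), $N$ is at most three times this maximum. Hence $sNM\le T$ and $\log|\mathcal F|\le D$. In each window, item $1$ has click probability $1/2$ and the other items have default probability $0$. The special item is one of items $2,\dots,I$ and has probability $1$.

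Fix an agent and a window in the first half of a stage. The silent run under the default probabilities is determined by the earlier history, the agent's randomness and the clicks on item $1$. These have the same law under $\mathbb P_0$ and $\mathbb P_1$, and are independent of the identity of the special item. There are three cases for this run.

1. It calls. Then under $\mathbb P_0$ a contact occurs.
2. It does not call, and it tries at least half of items $2,\dots,I$. Then under $\mathbb P_0$ its regret is at least $(I-1)/4\ge I/8$.
3. Neither holds. Then under $\mathbb P_1$, with probability at least $1/2$, the special item is one that it never tries. In that event the actual run equals the default silent run and has regret at least $n/2$.

Let $p$ be the probability of case 1. This agent and window contribute at least $p/2$ to $\mathrm{Com}(T)$. They contribute at least $(1-p)\min\{I/16,\,n/(4N)\}$ to $\mathrm{Reg}(T)$.

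There are $sNM/2$ such pairs, and $\sum p\le2C\le sNM/4$. Hence
$$\mathrm{Reg}(T)\ge\frac1{64}\min\{sNMI,\ sMn\}\ge\frac T{128N}=\Omega\big(\min\{sMT/C,\ \sqrt{IMsT}\}\big).$$
The larger of the two lower bounds is $\Omega(\Psi(C)/\log(IT))$. ∎

**Proof of Theorem 2(b).** Take $N=1$ and $s=\lfloor H\rfloor$. The default probability is $\frac12$, and the special item has probability $\frac12+\Delta$ with $\Delta=1/(8\sqrt n)$.

Each silent run is a learner in the sense of Lemma 6. It therefore has regret at least $\Delta n/2$ with probability at least $1/4$. The actual run can differ only if that agent has a contact in that window. Since $C\le sM/8$,
$$\mathrm{Reg}(T)\ge\frac{\Delta n}2\Big(\frac{sM}4-C\Big)=\Omega(\sqrt{MHT}).\qquad∎$$

**Proof of Theorem 2(c).** Take $s=\lfloor H/\log(2T)\rfloor$, and let $N$ be the least even integer with $N\ge256C/(sM)$. By (3) and $C\le M^2H$, we have $n\ge2$ and $\log|\mathcal F|\le H$. The default probability is $\frac12$, and the special item has probability $\frac12+\Delta$, where
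$$\Delta=\frac1{8\sqrt{n\log(16M)}}.$$

Fix a window in the first half of a stage. Let $A_u$ be the event that the silent run of agent $u$ calls. A synchronization occurs in the window exactly when $A=\bigcup_uA_u$ holds.

Condition on the earlier history, the algorithm's randomness and the identity of the special item. The $A_u$ are then independent. The likelihood ratio of one silent run, for $\mathbb P_1$ against $\mathbb P_0$, is at most $e^{2\Delta X}$. Here $X$ is the number of clicks minus the number of non-clicks on the special item.

By the Azuma–Hoeffding inequality,
$$X\le2\Delta n+\sqrt{2n\log(16M)}$$
with $\mathbb P_1$-probability at least $1-1/(16M)$. On this event the likelihood ratio is at most $2$. Thus $\mathbb P_1(A_u)\le2\mathbb P_0(A_u)+1/(16M)$.

Independence gives $\mathbb P_0(A)\ge\frac12\min\{1,\sum_u\mathbb P_0(A_u)\}$. Combining the two bounds and removing the conditioning, we obtain
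$$\mathbb P_1(A)\le4\mathbb P_0(A)+1/16.$$

The window contributes at least $M\mathbb P_0(A)/2$ to $\mathrm{Com}(T)$. Over the $sN/2$ windows under consideration, the average of $\mathbb P_0(A)$ is therefore at most $4C/(sNM)\le1/64$. So the average of $\mathbb P_1(A)$ is at most $1/8$. Applying Lemma 6 to each silent run gives
$$\mathrm{Reg}(T)\ge\frac{sN}2\cdot\frac1N\cdot M\cdot\frac{\Delta n}2\Big(\frac14-\frac18\Big)=\Omega\bigg(\sqrt{\frac{sMT}{N\log(16M)}}\bigg).$$
Since $N\le2+256C/(sM)$, this is $\tilde\Omega\big(\min\{\sqrt{MHT},\,MH\sqrt{T/C}\}\big)$. ∎
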